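# A SHORT PROOF OF THE LEAVE-ONE-OUT GUARANTEE FOR MODEL-SET IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** An elementary proof is given of the probabilistic guarantee that Oishi and Kimura obtained for their model-set identification algorithm. The proof ranks the errors of the leave-one-out fits and averages the best of these fits into one model that explains every sample. It needs only the linear dependence of $d+2$ vectors in $\mathbb{R}^{d+1}$ and the symmetry of the data. Optimality conditions, Helly's theorem, support constraints, and tie-breaking rules are not used. The error bound and the confidence are the original ones, and they hold whichever optimal model the algorithm returns.

**Keywords:** system identification, modelling errors, leave-one-out estimation, linear programming, exchangeability

## 1. INTRODUCTION

Model-set identification produces a nominal model together with a bound on its error. Oishi and Kimura (2002) obtained both from a minimax fit of an FIR model of order $d$ to $n$ approximately independent samples. Their main theorem states that a new sample violates the bound with probability at most $(d+1)/(n+1)$. Its proof combines a perturbation lemma, the Karush-Kuhn-Tucker condition, and the leave-one-out technique described by Vapnik (1998).

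For independent samples, bounds of this form are now standard in the scenario approach to convex optimization (Calafiore and Campi, 2005; Calafiore, 2009, 2010). See Campi *et al.* (2009) and Garatti *et al.* (2019) for this approach in identification, and Gärtner and Welzl (2001) for the corresponding sampling lemma in computational geometry. The usual argument counts the *support constraints*, those whose removal changes the optimum. Its probabilistic half is very short, as the recent account of Calafiore (2026a) shows. That account, however, takes as a hypothesis that only a few samples can change the solution when deleted. Verifying the hypothesis requires a theorem of convex geometry and a treatment of non-unique solutions.

In this paper, the whole theorem is proved directly. The starting observation is that the error bound follows as soon as *some* model fits both the old samples and the new one well enough. This model need not be the output of any algorithm, so there is no need to follow a selected optimizer as the data change. We write such a model down as an average of leave-one-out fits.

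The two devices used are classical. The averaging is the one in Radon's (1921) proof of Helly's theorem, and it has been applied to the aggregation of learned models by Kamp *et al.* (2017). The ranking is the basic argument of conformal prediction (Vovk *et al.*, 2005). What is offered here is their combination, with the optimal leave-one-out errors as the ranked quantities. Both steps are proved in full.

## 2. IDENTIFICATION WITH A PROBABILISTIC GUARANTEE

### 2.1. Identification algorithm

The setting is that of Oishi and Kimura (2002). A plant has inputs $u_k\in[-1,1]$ and outputs $y_k$, and the regressor is $\boldsymbol{x}_k=[u_{k-1}\ \ldots\ u_{k-d}]^{\mathrm T}$. From a record of length $N$, every $K$-th sample is retained, and a new sample is taken at a fixed time $k_0\ge N+K$. With $n:=\lfloor N/K\rfloor\ge1$, write

$$
(y_{(j)},\boldsymbol{x}_{(j)}):=(y_{jK},\boldsymbol{x}_{jK})\quad(j=1,\ldots,n),\qquad
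(y_{(n+1)},\boldsymbol{x}_{(n+1)}):=(y_{k_0},\boldsymbol{x}_{k_0}).
$$

The assumption is *approximate $K$-independence*, in the form in which Oishi and Kimura use it (see Section 3.2). Namely, there are auxiliary outputs $\overline y_{(j)}$, not necessarily observable, and a known constant $\phi$ such that

$$
|y_{(j)}-\overline y_{(j)}|\le\phi,\qquad j=1,\ldots,n+1, \tag{1}
$$

and the $n+1$ pairs $(\overline y_{(j)},\boldsymbol{x}_{(j)})$ are independent and identically distributed.

The algorithm computes

$$
a^*:=\min_{\boldsymbol h\in\mathbb R^d}\ \max_{j\le n}\,|y_{(j)}-\boldsymbol{x}_{(j)}^{\mathrm T}\boldsymbol h|
$$

and a minimizer $\boldsymbol h^*$, which may be selected by any measurable rule. It then forms

$$
H:=\Big\{\boldsymbol h:\ \max_{j\le n}|y_{(j)}-\boldsymbol{x}_{(j)}^{\mathrm T}\boldsymbol h|\le a^*+2\phi\Big\},\qquad
e_i:=\sup_{\boldsymbol h\in H}|h_i-h_i^*|\quad(i=1,\ldots,d).
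$$

The value $e_i=\infty$ is allowed.

**Theorem 1** (Oishi and Kimura, 2002). *With probability at least $1-(d+1)/(n+1)$, taken jointly over the record and the new sample,*

$$
|y_{k_0}-\boldsymbol{x}_{k_0}^{\mathrm T}\boldsymbol h^*|\le a^*+2\phi+\sum_{i=1}^d e_i .
$$

### 2.2. Proof of Theorem 1

The indices $j,\ell,m$ range over $1,\ldots,n+1$. Put

$$
r_\ell(\boldsymbol h):=|\overline y_{(\ell)}-\boldsymbol{x}_{(\ell)}^{\mathrm T}\boldsymbol h|,\qquad
a^{(j)}:=\min_{\boldsymbol h}\ \max_{\ell\ne j}\ r_\ell(\boldsymbol h),
$$

and let $\boldsymbol h^{(j)}$ be any minimizer. Like $\boldsymbol h^*$, it exists because the problem is a feasible linear program bounded below. The first lemma says that any $d+2$ of these fits can be averaged into a fit for all the samples.

**Lemma 1.** *If at least $d+2$ indices $j$ satisfy $a^{(j)}\le a$, then some $\boldsymbol g\in\mathbb R^d$ satisfies $r_\ell(\boldsymbol g)\le a$ for every $\ell$.*

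**Proof.** For these indices, the vectors $(\boldsymbol h^{(j)},1)\in\mathbb R^{d+1}$ are linearly dependent. Thus $\sum c_j\boldsymbol h^{(j)}=\boldsymbol 0$ and $\sum c_j=0$ for some $c_j$, not all zero. Scale them so that the positive ones sum to one. Then

$$
\boldsymbol g:=\sum_{c_j>0}c_j\boldsymbol h^{(j)}=\sum_{c_j<0}(-c_j)\boldsymbol h^{(j)} \tag{2}
$$

is a convex combination in two ways, over disjoint sets of indices. Given $\ell$, take a combination that omits the index $\ell$. Each fit in it has $r_\ell(\boldsymbol h^{(j)})\le a^{(j)}\le a$, so $r_\ell(\boldsymbol g)\le a$ by the triangle inequality. □

**Lemma 2.** *With probability at least $1-(d+1)/(n+1)$, at least $d+2$ indices $j$ satisfy $a^{(j)}\le a^{(n+1)}$.*

**Proof.** Call $m$ *low* if at most $d+1$ indices $j$ satisfy $a^{(j)}\le a^{(m)}$. At most $d+1$ indices are low, since a low index with the largest value counts all of them. Permuting the auxiliary samples preserves their joint distribution and permutes the values $a^{(j)}$, so all $n+1$ indices are equally likely to be low. Hence $n+1$ is low with probability at most $(d+1)/(n+1)$. □

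On the event of Lemma 2, apply Lemma 1 with $a=a^{(n+1)}$. By (1), we have $a^{(n+1)}\le\max_{\ell\le n}r_\ell(\boldsymbol h^*)\le a^*+\phi$, and therefore

$$
|y_{(\ell)}-\boldsymbol{x}_{(\ell)}^{\mathrm T}\boldsymbol g|\le r_\ell(\boldsymbol g)+\phi\le a^*+2\phi,\qquad \ell=1,\ldots,n+1. \tag{3}
$$

The first $n$ of these inequalities say that $\boldsymbol g\in H$, so $|g_i-h_i^*|\le e_i$. The last one, together with $|u_k|\le1$, gives

$$
|y_{k_0}-\boldsymbol{x}_{k_0}^{\mathrm T}\boldsymbol h^*|
\le|y_{k_0}-\boldsymbol{x}_{k_0}^{\mathrm T}\boldsymbol g|+|\boldsymbol{x}_{k_0}^{\mathrm T}(\boldsymbol g-\boldsymbol h^*)|
\le a^*+2\phi+\sum_{i=1}^d e_i .
$$

This completes the proof of Theorem 1. □

## 3. DISCUSSION

Nothing in the rest of the paper is needed for the proof.

### 3.1. Comparison with earlier proofs

Both the original proof and the derivation from standard scenario results apply a symmetry argument, as Lemma 2 does. They also need the following three steps.

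1. *A bound on the number of support constraints.* Oishi and Kimura obtain it from the Karush-Kuhn-Tucker condition and a count of the vectors common to all positive representations of the cost vector. Calafiore and Campi (2005) obtain it from Helly's theorem.
2. *Stability of the selected optimizer.* Deleting a non-support constraint must leave the selected model unchanged. The original proof tacitly passes from an unchanged optimal value to feasibility of the selected model, which can fail when there are ties (Section 4). The scenario approach assumes uniqueness or imposes a consistent tie-breaking rule; see Example 1 of Calafiore (2026b).
3. *Comparison of two optimizers.* The optimal value and the optimizer for the auxiliary data are related to those for the observed data by a perturbation lemma.

In Section 2.2, the first step and the theorem behind it are replaced by the single identity (2). No duality, separation, or induction is involved, and the program with all $n+1$ samples is never introduced. The second step disappears. Of the third, only the one-sided estimate (3) and the closing triangle inequality remain, and these follow Oishi and Kimura.

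The number $d+1$ has the same geometric origin here as in Helly's theorem. Indeed, Lemma 1 implies the known fact that at most $d+1$ samples can lower the optimal value when deleted individually (cf. Calafiore, 2010). The saving comes from applying Radon's identity once, directly to the fits, where it yields the very model that the error bound calls for.

Note also that the event in Lemma 2 involves only the values $a^{(j)}$. These are measurable, being infima over rational $\boldsymbol h$. The vectors $\boldsymbol h^{(j)}$ and $\boldsymbol g$ are chosen separately for each outcome and need be neither symmetric nor measurable.

### 3.2. Form of the assumption

Oishi and Kimura introduce approximate $K$-independence by requiring $\overline y_k$ to be independent of $\overline y_{k'}$ and $u_{k'}$ for $|k-k'|\ge K$. Just before their Lemma 2, they take it to mean that the extracted pairs are independent and identically distributed. Section 2.1 states this meaning explicitly, because the theorem would be false under the introductory wording alone.

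To see this, take $d=1$, $K=2$, $\phi=0$, and independent fair signs $u_k$. Let $y_k=s_ku_{k-1}$, where $\{s_k\}$ is a stationary Markov chain of signs that is independent of the input and flips with a small probability $\varepsilon>0$. Then $y_k$ is independent of all $y_{k'}$ and $u_{k'}$ with $|k-k'|\ge2$. With probability $(1-\varepsilon)^{N-1}$, the chain is constant over the record, in which case $h^*=s_N$ and $a^*=e_1=0$. For large $k_0$, the new error is then $2$ with probability close to $1/2$. The failure probability can therefore exceed $2/(n+1)$ whenever $n\ge4$.

### 3.3. Relaxation of the assumption

The proof uses only that the joint distribution of the auxiliary pairs is invariant under permutations. Theorem 1 thus holds for exchangeable pairs as well.

Moreover, neither lemma uses (1). If each inequality in (1) fails with probability at most $p$, a union bound gives the confidence $1-(d+1)/(n+1)-(n+1)p$. This recovers Theorem 3 of Oishi and Kimura (2002).

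## 4. EXAMPLE

A small instance shows how the proof handles ties. Take $d=1$, $n=2$, and $\phi=0$. Let the observed pairs $(y,x)$ be $(1,0)$ and $(0,1)$, and let the new pair be $(-1,1)$. Then $a^*=1$, and every point of $H=[-1,1]$ is optimal. Suppose that the algorithm returns $h^*=1$, so that $e_1=2$. Adding the new pair leaves the optimal value at $1$, yet the error of $h^*$ on that pair is $2$. An unchanged optimal value thus does not make the selected model feasible.

The leave-one-out values are $a^{(1)}=1/2$ and $a^{(2)}=a^{(3)}=1$, so the event of Lemma 2 occurs. We may choose $h^{(1)}=-1/2$, $h^{(2)}=-2$, and $h^{(3)}=1$. Identity (2) becomes

$$
g=h^{(1)}=\tfrac12h^{(2)}+\tfrac12h^{(3)} .
$$

The first expression shows that $g$ fits samples 2 and 3 within $1$, and the second shows the same for sample 1. Hence $g\in H$, and the proof gives the valid bound $a^*+e_1=3$.

The confidence in Theorem 1 can be attained. Keep $d=1$ and $\phi=0$, let $u_k\equiv1$, and let the outputs be independent with a common continuous distribution. Then $e_1=0$, and $[h^*-a^*,h^*+a^*]$ is the interval spanned by the $n$ observed outputs. The bound fails exactly when the new output is the smallest or the largest of all $n+1$, which has probability $2/(n+1)$.

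## 5. CONCLUSION

The guarantee of Oishi and Kimura follows from one ranking and one linear dependence. With the stated probability, at least $d+2$ leave-one-out fits are as good as the fit that omits the new sample. An average of these fits lies in the model set and explains the new sample, and the error bound follows. No uniqueness or non-degeneracy condition is needed.
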